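\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\Dr}{\mathfrak{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\sq}{\mathsf{sq}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\cor}{\mathsf{cor}}

\title{Constant-Query Local Decoding from Random Deletions\\ with Unknown Rate and Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Locally Decodable Code (LDC) lets a decoder recover any one message bit from a few bits of a corrupted codeword. With a constant number of queries this is possible against bit flips and, by a theorem of Gupta (\emph{STOC, 2024}), impossible against worst-case deletions. The first lower bounds for deletions, due to Blocki et al.\ (\emph{FOCS, 2021}), start from a simple random channel: delete bits independently at an unknown rate, and drop a prefix of unknown length. Both works leave this channel for multi-scale error patterns as soon as there are three queries.

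We ask what can be decoded over the simple channel itself, and answer the question for binary codes with a constant number $q$ of queries and constant advantage. With $q\le3$, a code of any length holds only $O(1)$ message bits. With $q=4$, there is an explicit code of length $2^{O(n)}$ for $n$-bit messages. It has success probability $0.54$, even after a small constant fraction of additional adversarial bit flips. For every fixed $q\ge4$, the shortest code with this success probability has length
\[
\exp\big(n^{\Theta(1/\log q)}\big).
\]
The lower bounds allow adaptive decoders and shared secret keys.

The construction stores the message in the local frequency of a square wave. The general lower bound combines a recursive sampling argument with the inverse theorem for the Gowers norms.
\end{abstract}

\section{Introduction}

Error-correcting codes protect data against two rather different kinds of damage. \emph{Hamming} errors alter symbols but leave them in place, while \emph{insertions} and \emph{deletions} move them. The difference is especially sharp for Locally Decodable Codes \cite{KT00}. These are maps $C\colon\bits^n\to\bits^m$ for which any message bit can be recovered by reading $q$ bits of a corrupted codeword.

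Against a constant fraction of Hamming errors, the Hadamard code has $q=2$ and $m=2^n$, and matching vector codes have $q=3$ and $m=\exp(n^{o(1)})$ \cite{Yek08,Efr12}. Against a constant fraction of insertions and deletions, there are codes with polylogarithmic $q$ \cite{OP15,BBG20}. For constant $q$, Blocki, Cheng, Grigorescu, Li, Zheng and Zhu \cite{BCG21} proved that $m\ge\exp(n^{\Omega(1/q)})$, and Gupta \cite{Gup24} then proved that no length suffices.

Both proofs set out from the same two operations, called deletions of types 1 and 2 in \cite{BCG21}. Together they form the error distribution of \cite[Section 3]{BCG21}, which we call the drift channel.

\begin{definition}[Drift channel]
Let $p\in[0,1/4]$, and let $0\le e\le m/4$ be an integer. The channel $\Dr(p,e)$ pads its $m$-bit input with $m$ uniformly random bits and deletes each bit independently with probability $p$. It then discards the first $e$ surviving bits and outputs the next $m$.\footnote{To cover the exponentially unlikely event that too few bits survive, we continue the padding with infinitely many $+1$'s.} For $\delta\in(0,1]$, the channel $\Dr_\delta$ applies $\Dr(p,e)$ with independent uniform $p\in[\delta/8,\delta/4]$ and $e\in\{0,\dots,\lfloor\delta m/4\rfloor\}$.
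\end{definition}

The $k$-th output bit comes from a position near $a+bk$, where $b=1/(1-p)$ and $a=be$. So the decoder reads the codeword using a clock whose offset and speed it does not know. These two numbers are the whole difficulty. If they were known, one query to a suitably padded repetition code of polynomial length would recover any bit.

This channel already defeats two queries. It yields the two-query bounds of \cite{BCG21}, and the overview in \cite{Gup24} uses a periodic version of it to rule out two-query codes. For $q\ge3$, both papers explain why their analysis breaks down: the gaps between the queries are all stretched by the same factor, so they are strongly correlated. Both then strengthen the channel, giving independent deletion rates to different blocks at several scales. This leaves a question that, to our knowledge, has not been raised.

\begin{quote}
\emph{Is the correlation only an obstacle to the proofs, or can a code exploit it? That is, do constant-query LDCs for the drift channel exist, and if so, how long must they be?}
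\end{quote}

For lower bounds we use a weak notion of decoding, adapted from \cite{BCG21}.

\begin{definition}[Decoding on average]
A code $C\colon\bits^n\to\bits^m$ is \emph{$(q,\varepsilon)$-decodable for $\Dr_\delta$} if some randomized, possibly adaptive algorithm, given $i$ and at most $q$ queries to $y\sim\Dr_\delta(C(x))$, outputs $x_i$ with probability at least $1/2+\varepsilon$. The probability is over uniform $x$ and $i$, the channel, and the algorithm's coins. The encoder and decoder may also share a random secret key.
\end{definition}

\subsection{Our results}

\subsubsection{Impossibility for three queries}

A third query does not help.

\begin{restatable}{theorem}{thmThree}\label{thm:three}
If $C\colon\bits^n\to\bits^m$ is $(3,\varepsilon)$-decodable for $\Dr_\delta$, then $n=O_{\delta,\varepsilon}(1)$.
\end{restatable}

\subsubsection{Constructions for four or more queries}

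A fourth query does help. The following codes use no secret key.

\begin{restatable}{theorem}{thmCode}\label{thm:code}
There is an absolute constant $T$, and for each integer $k\ge1$ a constant $\nu_k>0$, such that for every $n$ there is an explicit code $C\colon\bits^n\to\bits^m$ with
\[
m=2^{O(k\,n^{1/k})}
\]
and a non-adaptive decoder making $4T^{k-1}$ queries, with the following guarantee. For all $x$, $i$, $p\le1/4$ and $e\le m/4$, the decoder recovers $x_i$ from the output of $\Dr(p,e)$ on $C(x)$ with probability at least $0.54$. This holds even if an adversary who sees $x$ and the output first flips up to $\nu_km$ of the output bits.
\end{restatable}

The case $k=1$ is a $4$-query code of length $2^{O(n)}$. Thus the passage to a stronger channel in Gupta's theorem is necessary exactly when $q\ge4$.

\subsubsection{Lower bounds for every constant number of queries}

Although these codes exist, the drift channel alone forces them to be exponentially long.

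\begin{restatable}{theorem}{thmLower}\label{thm:lower}
For every fixed $q\ge4$, if $C\colon\bits^n\to\bits^m$ is $(q,\varepsilon)$-decodable for $\Dr_\delta$, then
\[
n=O_{q,\delta,\varepsilon}\big((\log 2m)^{2\lfloor\log q\rfloor}\big).
\]
\end{restatable}

For comparison, \cite{BCG21} obtains $m\ge\exp(\Omega(n^{1/(2q-3)}))$ for a channel that is also independent of the code, but has about $\log m$ further layers of deletions. Theorem~\ref{thm:lower} removes all these layers and raises the exponent from $1/(2q-3)$ to $1/(2\lfloor\log q\rfloor)$. The new exponent is optimal up to an absolute constant factor. Indeed, the largest $k$ with $4T^{k-1}\le q$ exceeds $\log q/\log(4T)$, so we get the following.

\begin{corollary}
Fix $\delta\in(0,1]$, $\varepsilon\in(0,0.04]$ and $q\ge4$. The least length $m$ of a code for $n$-bit messages that is $(q,\varepsilon)$-decodable for $\Dr_\delta$ satisfies, for large $n$,
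\[
\Omega_{q,\delta,\varepsilon}\big(n^{1/(2\log q)}\big)\le\log m\le O_q\big(n^{c/\log q}\big),
\]
where $c$ is an absolute constant.
\end{corollary}

In particular, matching vector codes have no analogue for this channel.

\subsection{Overview of techniques}

Up to small fluctuations, queries at times $t_1,\dots,t_q$ return the codeword at the points $a+bt_1,\dots,a+bt_q$. We describe the ideas in this affine model.

\paragraph{Four queries.} The codeword is a square wave whose frequency $\theta(y)$ changes slowly with the position $y$. Two queries at distance $d$ give a noisy reading of $bd\,\theta(y)$ modulo $1$. This is useless on its own, because $b$ is unknown. However, a second pair placed at $y'$ sees the same $b$. Comparing the two readings therefore tests whether $\theta(y)$ and $\theta(y')$ agree to precision $1/d$.

We let $x_i$ decide whether the $i$-th digit of $\theta$ varies, and we let more significant digits vary more slowly. The choice of $|y-y'|$ then hides the digits before the $i$-th, and the choice of $d$ hides those after it. Composing this code with itself multiplies the message lengths and adds the logarithms of the codeword lengths.

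\paragraph{Three queries.} Three points cannot form two distant pairs. The middle point is the nearest neighbour of both others, so we can replace the codeword near it by a bounded number of pure waves. One list of waves serves all scales. What remains depends on a bounded number of real parameters in a simple way, and cannot fit many independent message bits.

\paragraph{The general lower bound.} We give each position $u$ a label of polylogarithmic length, from which the answers to any query pattern centred at $u$ can be simulated on average. A pattern splits into a centre and side clusters, each with at most half of the points. A concatenation lemma shows that a cluster matters only up to a small error in a Gowers norm in the variables $(a,b)$. By the inverse theorem, polynomially many correlations determine it to this accuracy, and these can be estimated from the labels of $O(\log m)$ sample points. There are $O(\log m)$ scales. So each doubling of $q$ multiplies the label length by $O(\log^2m)$.

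\subsection{Open questions}

\paragraph{The exact exponent.} For $q=4$ our bounds place $\log m$ between $\Omega(n^{1/4})$ and $O(n)$. Is the construction optimal?

\paragraph{Linear codes.} Our codes are not linear. Do binary linear constant-query codes for the drift channel exist?

\paragraph{Growing $q$.} The constant in Theorem~\ref{thm:lower} comes from the inverse theorem, and we do not track its dependence on $q$. How many queries are needed at polynomial length?

\subsection{Further discussion about related work}

Our lower bounds concern a weaker channel than that of \cite{Gup24}, whose error distribution is tailored to the code. They do not follow from that paper, and they add nothing to its conclusion about worst-case deletions. The closest earlier construction is the two-query variant of the Hadamard code in \cite[Appendix C]{BCG21}, which handles an unknown offset when no other bits are deleted. Other relaxations of local decoding from insertions and deletions include secret keys and restricted adversaries \cite{CLZ20,BB21}, decoders that may abort \cite{BBC23}, and amortization \cite{BZ25}.

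Several of our tools have precedents. Bhattacharyya and Gopi \cite{BG17} used nets in the Gowers norms to bound affine-invariant locally correctable codes over finite fields. Our codes need have no symmetry, and the gaps between queries may have very different sizes, so one net for the codeword is not enough. The count of nilsequences that we use is from Altman \cite{Alt20}; see also \cite{BrG22}. Lemma~\ref{lem:concat} is a Euclidean instance of the concatenation phenomenon of Tao and Ziegler \cite{TZ16}, which we prove directly.

Claim~\ref{clm:waves} is a greedy decomposition in the style of \cite{FK99}. Energy arguments across scales appear in \cite{Gup24} and in Tao's work on the multilinear Hilbert transform \cite{Tao16}. We also use the heavy-path idea of \cite{ST83}, the seed-reduction argument of \cite{New91}, and the link between LDCs and random sign averages studied in \cite{BDG19}.

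\subsection{Organization}

Section~\ref{sec:prelim} collects analytic tools, and Section~\ref{sec:affine} reduces the channel to the affine model. Sections~\ref{sec:three}, \ref{sec:code} and \ref{sec:lower} prove Theorems~\ref{thm:three}, \ref{thm:code} and \ref{thm:lower}. The inverse theorem is used only in Appendix~\ref{app:tests}.

\section{Notation and Preliminary Lemmas}\label{sec:prelim}

Logarithms are binary, and all functions on $\R$ or $\R^2$ whose norms we take are bounded and measurable. We write $|\Omega|$ for length or area, and $\E_{u\in\Omega}$ for a uniform average. A \emph{step function} is constant on each $[z,z+1)$ with $z\in\Z$. A \emph{dyadic interval} has the form $[z\rho,(z+1)\rho)$ with $z\in\Z$ and $\rho\in\{1,2,4,\dots\}$.

Let $S_k$ be the position of the $k$-th bit that survives deletions at rate $p$. It is a sum of $k$ independent geometric variables, each with mean $b=1/(1-p)$ and variance $pb^2$. If $c$ is the padded codeword, then $\Dr(p,e)$ outputs $y_k=c_{S_{e+k}}$.

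Let $V\subseteq\mathbb C^n$ be a finite set of vectors with entries bounded by $B$, and let $\sigma\in\bits^n$ be uniform. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:max}
\E_\sigma\max_{v\in V}\Big|\frac1n\sum_i\sigma_iv_i\Big|=O\Big(B\sqrt{\log(2|V|)/n}\Big).
\end{equation}

\paragraph{Basic facts about Gowers norms.} For compactly supported $F\colon\R^d\to\mathbb C$, put $\Delta_hF(z)=F(z+h)\overline{F(z)}$ and
\[
\|F\|_{U^1}=\Big|\int F\Big|,\qquad \|F\|_{U^{s+1}}^{2^{s+1}}=\int\|\Delta_hF\|_{U^s}^{2^s}\,dh.
\]
For a tuple $h=(h_1,\dots,h_s)$ write $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_s}$, so that $\|F\|_{U^s}^{2^s}=\iint\Delta_hF(z)\,dz\,dh$. These are seminorms, and $\|F\|_{U^2}=\|\widehat F\|_4$. For real functions, the Gowers--Cauchy--Schwarz inequality says that
\[
\Big|\iint\prod_{\omega\in\{0,1\}^s}F_\omega(z+\omega\cdot h)\,dz\,dh\Big|\le\prod_\omega\|F_\omega\|_{U^s}.
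\]
The proofs for finite groups \cite[Chapter 11]{TV06} apply unchanged.

Suppose that $F$ is real and supported in a square $D$ of side $O(1)$, and that the $\varphi_\omega$ are real and $O(1)$-bounded. Then
\begin{equation}\label{eq:gcs}
\Big|\int_DF(z)\int_{(D-z)^s}\prod_{\omega\ne0}\varphi_\omega(z+\omega\cdot h)\,dh\,dz\Big|=O_s(\|F\|_{U^s}).
\end{equation}
To see this, multiply $\varphi_\omega$ by $1_D$ when $\omega$ has weight one, and cut off the others to a square of side $O_s(1)$ containing all the points $z+\omega\cdot h$.

For an interval or parallelogram $\Omega$, let $\|F\|_{s,\Omega}=|\Omega|^{-(s+1)/2^s}\|F1_\Omega\|_{U^s}$. This is the $U^s$ norm of $F1_\Omega$ after $\Omega$ is mapped affinely onto the unit interval or square.

The first lemma is a form of the generalized von Neumann inequality.

\begin{lemma}\label{lem:vn}
Let $G,g_1,\dots,g_k\colon\R\to\mathbb C$ each be supported in an interval of length $A$, with $|g_l|\le1$. For all real $\mu_1,\dots,\mu_k$,
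\[
\Big|\iint G(y)\prod_{l=1}^kg_l(\tau-\mu_ly)\,dy\,d\tau\Big|=O_{A,k}(\|G\|_{U^k}).
\]
\end{lemma}
\begin{proof}
For $k=1$ the integral is $\int G\int g_1$. For $k>1$, shear so that $\mu_k=0$. By Cauchy--Schwarz in $\tau$, the square of the left side is at most
\[
A\int_{-A}^A\iint\Delta_hG(y)\prod_{l<k}\Delta_{-\mu_lh}g_l(\tau-\mu_ly)\,dy\,d\tau\,dh.
\]
By induction this is $O(\int_{-A}^A\|\Delta_hG\|_{U^{k-1}}dh)$, which is $O(\|G\|_{U^k}^2)$ by H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:strips}
Cut a parallelogram $\Omega$ into strips $\Omega_1,\Omega_2,\dots$ by finitely many lines parallel to one side. If $F$ is real and $|F|\le2$, then $\|F\|_{s,\Omega}^{2^s}=O_s(\max_i\|F\|_{s,\Omega_i})$.
\end{lemma}
\begin{proof}
We may assume that $\Omega=[0,1]^2$ and that $F$ vanishes outside it. Then
\[
\|F\|_{U^s}^{2^s}=\sum_i\int_{\Omega_i}F(z)\int\prod_{\omega\ne0}F(z+\omega\cdot k)\,dk\,dz.
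\]
For fixed $z\in\Omega_i$, replace $k$ by $k+h$ and average over $h\in(\Omega_i-z)^s$. The integrand now vanishes unless every $k_l\in[-1,1]^2$. For each such $k$, map $\Omega_i$ onto the unit square and apply \eqref{eq:gcs} with $\varphi_\omega=F(\cdot+\omega\cdot k)$. This bounds the $i$-th term by $O_s(|\Omega_i|\,\|F\|_{s,\Omega_i})$.
\end{proof}

The last lemma says that polynomially many tests detect a large Gowers norm. We derive it from the inverse theorem in Appendix~\ref{app:tests}.

\begin{lemma}\label{lem:tests}
For every $s\ge2$ and $\gamma>0$ there is $\eta>0$ such that, for each $N\ge2$, some family of $N^{O_{s,\gamma}(1)}$ functions $\psi\colon[0,1]^2\to\mathbb C$ with $|\psi|\le1$ has the following property. If $F\colon[0,1]^2\to[-2,2]$ is constant on each cell of an arrangement of at most $N$ lines, and $|\int F\psi|\le\eta$ for every $\psi$ in the family, then $\|F\|_{U^s}\le\gamma$.
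\end{lemma}

\section{From Random Deletions to Affine Maps}\label{sec:affine}

\begin{definition}[Probes]
Fix $q$, $\kappa\in(0,1)$ and a power of two $M$. Let $\FF$ be the set of tuples $f=(f_1,\dots,f_q)$ of step functions $\R\to\bits$ that equal $1$ outside $[-M,M)$. A \emph{probe} $P=(t,I,J)$ consists of
\begin{itemize}
\item real numbers $0\le t_1<\dots<t_q\le M$ with all gaps at least $1$;
\item intervals $I\subseteq[0,M]$ and $J\subseteq[1,2]$ with $|I|\ge\kappa M$ and $|J|\ge\kappa$.
\end{itemize}
We write
\[
\Lambda_P(f)=\E_{a\in I,\,b\in J}\prod_{j=1}^qf_j(a+bt_j),\qquad
\Rad(P_1,\dots,P_n)=\E_\sigma\max_{f\in\FF}\Big|\frac1n\sum_i\sigma_i\Lambda_{P_i}(f)\Big|.
\]
\end{definition}

\begin{lemma}\label{lem:reduce}
For all $q,\delta,\varepsilon$ there are $\kappa>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and that $C\colon\bits^n\to\bits^m$ is $(q,\varepsilon)$-decodable for $\Dr_\delta$. Let $M$ be the power of two in $[4m,8m)$. Then there is a list of at least $\kappa n$ probes with $\Rad\ge\kappa$.
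\end{lemma}
\begin{proof}
Fix the key and the decoder's coins so that the correlation of the output with $x_i$, averaged over $i$, is at least $2\varepsilon$. The vector of expected outputs is determined by the codeword, so \eqref{eq:max} gives $n=O(m/\varepsilon^2)$. By the choice of $n_0$ we may therefore assume that $m$ is large.

At least $\varepsilon n$ indices $i$ have correlation at least $\varepsilon$. Fix one. A decision tree of depth $q$ is a polynomial of degree at most $q$ whose coefficients have absolute sum at most $2^q$. Hence there are $k_1<\dots<k_r$, with $1\le r\le q$, such that
\[
|\E[x_i\,y_{k_1}\cdots y_{k_r}]|\ge\varepsilon_1:=2^{-q}\varepsilon.
\]
We will choose constants in this order: $D$ large, $D'$ large, $\zeta$ small, and then the lower bound on $m$. Split $[\delta/8,\delta/4]$ into intervals of length $\zeta$, and condition on one of them, $p\in[p_0,p_0+\zeta]$, for which the inequality persists. Let $J$ be the resulting range of $b$, and put
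\[
b_0=\frac1{1-p_0},\qquad e_0=\lfloor\delta m/4\rfloor,\qquad I=[b_0k_1,\,b_0(k_1+e_0)],\qquad d_j=k_{j+1}-k_j.
\]
The positions read are $Z_j=S_{e+k_j}$. Given $p$, the variable $Z_1$ and the increments $Z_{j+1}-Z_j$ are independent, and the $j$-th increment has the law of $S_{d_j}$.

We compare this with a second experiment, in which all choices are independent. Take $a\in I$ and $b\in J$ uniformly, set $X_1=a$, and let
\[
X_{j+1}=\begin{cases}X_j+o_j,\quad o_j\text{ distributed as }S_{d_j}\text{ at rate }p_0,&\text{if }d_j\le D,\\
X_j+bg_j,\quad g_j\text{ Gaussian with mean }d_j\text{ and variance }p_0d_j,&\text{if }d_j>D.\end{cases}
\]
We couple $(Z_j)$ with $(\lfloor X_j\rfloor)$ one step at a time. The costs in total variation are as follows.
\begin{itemize}
\item The two laws of $b$ are $O(\zeta)$ apart. From now on condition on $b$.
\item We have
\[
\Pr[Z_1=z]=\frac{1-p}{e_0+1}\Pr\big[k_1-1\le\mathrm{Bin}(z-1,1-p)\le k_1+e_0-1\big].
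\]
By Hoeffding's inequality this is $(1+o(1))/(be_0)$ for $bk_1+m^{2/3}\le z\le b(k_1+e_0)-m^{2/3}$. So $Z_1$ and $\lfloor X_1\rfloor$ are $O(\zeta/\delta)+o(1)$ apart.
\item An increment with $d_j\le D$ costs $O(D\zeta)$.
\item If $d_j>D$, then given the past, $\lfloor X_{j+1}\rfloor-\lfloor X_j\rfloor$ is a rounded Gaussian with mean parameter $bd_j+O(1)$ and variance parameter $p_0b^2d_j$. The local central limit theorem says that the total variation distance between $S_d$ and a rounded Gaussian with parameters $bd$ and $pb^2d$ tends to $0$ as $d\to\infty$, uniformly for $p\in[\delta/8,\delta/4]$; see \cite[Chapter 7]{CGS11}. So this increment costs $o_{D\to\infty}(1)+O(\zeta/\delta)$.
\end{itemize}
Choose the constants so that the total cost is at most $\varepsilon_1/8$. By Markov's and Chebyshev's inequalities we can also ensure that, except with probability $\varepsilon_1/4$, all $o_j\le D'$ and all $g_j\in[1,2d_j]$. We can thus fix values of the $o_j$ and $g_j$ in these ranges for which
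\[
\Big|\E\Big[x_i\prod_jc_{\lfloor X_j\rfloor}\Big]\Big|\ge\varepsilon_1/2.
\]
Here $c_z=1$ for $z\notin[1,2m]$.

Group the queries into maximal runs joined by gaps $d_j\le D$. The $l$-th run contributes $f_l(a+bt_l)$, where $t_l\le2m$ is the sum of the preceding $g_j$, and
\[
f_l(y)=\prod_{o\in O_l}c_{\lfloor y\rfloor+o}\qquad\text{for some }O_l\subseteq\{0,\dots,qD'\}.
\]
Append runs with $O_l=\emptyset$, at gaps of $1$, until there are $q$ runs. For small $\kappa$, this gives a probe $P_i=(t,I,J)$ with $|\E[x_i\Lambda_{P_i}(f)]|\ge\varepsilon_1/2$.

A constant fraction of our indices share both the sign of this expectation and the tuple $(O_1,\dots,O_q)$. For these indices, $f\in\FF$ is one and the same function of $x$ and the padding. Taking $\sigma_i=x_i$ shows that their probes have $\Rad\ge\varepsilon_1/2$.
\end{proof}

\section{Bounds for 3-query Codes}\label{sec:three}

Fix $q=3$ and a small $\gamma>0$. Let $A\ge1/\gamma$ be a power of two, and let $X=[0,4AM)$. For a probe $P=(t,I,J)$ write $u=a+bt_2$. For $j\in\{1,3\}$, let $s_j=t_j-t_2$, and let $\rho_j$ be the power of two in $[A|s_j|,2A|s_j|)$.

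We first adjust the weights. Let $\chi(a,b)$ be a product of two trapezoid functions with
\[
0\le\chi\le1_{I\times J},\qquad\iint\chi\ge(1-\gamma)|I||J|,\qquad\|\widehat\chi\|_1=O_\gamma(1).
\]
Let $w(u)$ be the indicator that, for both $j\in\{1,3\}$, the point $u$ is more than $2|s_j|$ away from every positive multiple of $\rho_j$. This excludes a subset of $[0,3M]$ of measure $O(\gamma M)$. Therefore
\[
\Lambda'_P(g_1,g_2,g_3):=\frac1{|I||J|}\iint\chi(a,b)\,w(u)\prod_{j=1}^3g_j(a+bt_j)\,da\,db
\]
satisfies $|\Lambda'_P(f)-\Lambda_P(f)|=O(\gamma/\kappa)$ for $f\in\FF$. Wherever the integrand is nonzero, $u$ and $u+bs_j$ lie in the same dyadic interval of length $\rho_j$.

For $g\colon X\to\mathbb C$, let $[g]_\rho$ be the average of $\|g\|_{2,Q}$ over the dyadic intervals $Q\subseteq X$ of length $\rho$.

\begin{claim}\label{clm:control}
Let $j\in\{1,3\}$, and suppose that $|g_l|\le1$ for $l\ne j$. Then $|\Lambda'_P(g_1,g_2,g_3)|=O_{\kappa,\gamma}([g_j]_{\rho_j})$.
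\end{claim}
\begin{proof}
Absorb $w$ into $g_2$, and split $g_j=\sum_Qg_j1_Q$. In the term for $Q$, substitute $a+bt_j=\min Q+\rho_jy$ and $b=\tau$. For $l\ne j$, the factor $g_l$ becomes a function of $\tau-\mu_ly$, where $\mu_l=\rho_j/(t_j-t_l)$. Since $t_2$ is the nearest neighbour of $t_j$, we have $|\mu_l|\le2A$. As $y\in[0,1]$ and $\tau\in[1,2]$, we may cut these two functions off to $[-2A,2A+2]$.

Now expand $\chi$ into characters. Each is a character of $y$ times a character of $\tau-\mu_ly$, and multiplication by a character preserves the $U^2$ norm. By Lemma~\ref{lem:vn}, the integral for $Q$ is $O_\gamma(\rho_j\|g_j\|_{2,Q})$. Sum over $Q$ and divide by $|I||J|\ge\kappa^2M$.
\end{proof}

A \emph{wave of scale $\rho$} is a function on $X$ of the form $\exp(\mathrm i(\xi_Qy+\vartheta_Q))$ on each dyadic interval $Q$ of length $\rho$, with $\xi_Q$ and $\vartheta_Q$ real.

\begin{claim}\label{clm:waves}
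For $f\colon X\to\bits$ and $\eta\in(0,1)$, there is a list of at most $\eta^{-2}$ waves, each with a specified scale, with the following property. For every power of two $1\le\rho\le|X|$, let $f^{(\rho)}$ be $\eta$ times the sum of the listed waves of scale at least $\rho$. Then $[f-f^{(\rho)}]_\rho\le\sqrt\eta$.
\end{claim}
\begin{proof}
Start with $g=f$ and go through the scales in decreasing order. As long as some wave $\varphi$ of the current scale has $\operatorname{Re}\E_X g\overline\varphi>\eta$, list it and replace $g$ by $g-\eta\varphi$. Each step lowers $\E_X|g|^2$ by more than $\eta^2$, so there are at most $\eta^{-2}$ steps in all.

When scale $\rho$ is finished, $g=f-f^{(\rho)}$, and the numbers $\beta_Q=\sup_\xi|\E_{y\in Q}g(y)\exp(-\mathrm i\xi y)|$ have average at most $\eta$. By Plancherel, $\|g\|_{2,Q}^4\le\beta_Q^2\,\E_{y\in Q}|g(y)|^2$. The claim follows from H\"older's inequality and $\E_X|g|^2\le1$.
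\end{proof}

\thmThree*

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to show that $n$ probes $P_1,\dots,P_n$ with $\Rad\ge\kappa$ must have $n=O_\kappa(1)$. We add a subscript $i$ to the data of $P_i$.

Given $f\in\FF$, apply Claim~\ref{clm:waves} to $f_1$ with $\eta_1$ and to $f_3$ with $\eta_3$. The two lists do not depend on $i$. In $\Lambda'_{P_i}(f)$, replace $f_1$ by $f_1^{(\rho_{1,i})}$, and then $f_3$ by $f_3^{(\rho_{3,i})}$. Since $|f_1^{(\rho)}|\le1/\eta_1$, Claim~\ref{clm:control} bounds the error by $O_{\kappa,\gamma}(\sqrt{\eta_1}+\sqrt{\eta_3}/\eta_1)$. Choose $\eta_1$, and then $\eta_3$, to make this at most $\gamma$.

Expand into $O_{\kappa,\gamma}(1)$ pairs of waves $\varphi,\varphi'$. Let their scales be $\rho,\rho'$, and let their frequencies at $u$ be $\xi(u),\xi'(u)$. The pair occurs for $P_i$ exactly when $\rho\ge\rho_{1,i}$ and $\rho'\ge\rho_{3,i}$. In that case
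\[
\Lambda'_{P_i}(\varphi,f_2,\varphi')=\frac1{|I_i||J_i|}\int_0^{3M}\varphi(u)f_2(u)\varphi'(u)\,w_i(u)\,k_{i,u}\big(\xi(u)s_{1,i}+\xi'(u)s_{3,i}\big)\,du,
\]
where $k_{i,u}(z)=\int\chi_i(u-bt_{2,i},b)\exp(\mathrm ibz)\,db$. The factor $\varphi(u)f_2(u)\varphi'(u)$ has modulus one and does not depend on $i$. Hence
\[
\Rad\le O(\gamma/\kappa)+O_{\kappa,\gamma}(1)\cdot\sup_u\ \E_\sigma\sup_{v\in V_u}\Big|\frac1n\sum_i\sigma_iv_i\Big|,
\]
where $V_u$ consists of the vectors
\[
v_i=\frac{Mw_i(u)}{|I_i||J_i|}\cdot1[\rho_{1,i}\le\rho]\cdot1[\rho_{3,i}\le\rho']\cdot k_{i,u}(\xi s_{1,i}+\xi's_{3,i}),\qquad\rho,\rho',\xi,\xi'\in\R.
\]

The function $k_{i,u}$ is bounded by $1$ and is $2$-Lipschitz. It is also $O(1/|z|)$, because $\chi_i$ has variation at most $4$ along any line. Round its argument down to a multiple of $1/n$, and replace its value by $0$ when the argument is outside $[-n,n)$. This changes each $v_i$ by $O_\kappa(1/n)$.

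The rounded vector is determined by the two thresholds, which have at most $(n+1)^2$ different effects, and by the position of $(\xi,\xi')$ relative to $O(n^3)$ lines. So there are only $O(n^8)$ rounded vectors. By \eqref{eq:max},
\[
\kappa\le\Rad\le O(\gamma/\kappa)+O_{\kappa,\gamma}\big(\sqrt{\log(2n)/n}\big).
\]
Taking $\gamma$ to be a small multiple of $\kappa^2$ gives $n=O_\kappa(1)$.
\end{proof}

\section{Constructions for Four or More Queries}\label{sec:code}

We first build codes on the real line, and return to the channel at the end of the section.

\subsection{A 4-query code}

\begin{lemma}\label{lem:base}
For every $n$ there are an integer $w=2^{O(n)}$, step functions $G_x\colon\R\to\bits$ for $x\in\bits^n$, and a non-adaptive $4$-query decoder with the following properties.
\begin{itemize}
\item Each query lies in $[0,w]$ and has probability density at most $2/w$.
\item For all $x$, $i$, $a\in\R$ and $b\in[1,2]$, given $i$ and the oracle $t\mapsto G_x(a+bt)$, the decoder outputs $x_i$ with probability at least $0.57$.
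\end{itemize}
\end{lemma}

Let $\sq$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Put
\[
\tri(\alpha)=\int_0^1\sq(y)\,\sq(y+\alpha)\,dy,\qquad\cor(\beta)=\int_0^1\tri(\alpha)\,\tri(\alpha+\beta)\,d\alpha.
\]
Both functions are $1$-periodic, $4$-Lipschitz and bounded by $1$, and both have mean zero. Since $\tri(\alpha)=1-4|\alpha|$ for $|\alpha|\le\frac12$, we have $\cor(0)=\frac13$.

\paragraph{Encoder.} Let $K$ be a large integer constant, and let $r_l=K^{5n-2l+2}$ for $l\in[n]$. Define
\[
\theta_x(y)=1+\sum_{l\,:\,x_l=-1}K^{-3l}\big(\lfloor y/r_l\rfloor\bmod K\big),\qquad F_x(y)=\sq\big(y\,\theta_x(y)\big).
\]
The frequency $\theta_x$ takes values in $[1,2]$ and changes only at multiples of $r_n=K^{3n+2}$.

\paragraph{Decoder.} Let $W=K^{5n+2}$. On input $i$, choose independently and uniformly
\[
\tau\in[0,W],\qquad r\in[0,Kr_i],\qquad d\in[0,K^{3i+1}],\qquad v,v'\in[0,K].
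\]
Query the four times
\[
\tau+v,\qquad\tau+v+d,\qquad\tau+r+v',\qquad\tau+r+v'+d,
\]
and let $\Pi$ be the product of the answers. If $\Pi=-1$, output $-1$. Otherwise output $+1$ with probability $6/7$, and $-1$ with probability $1/7$.

\begin{claim}\label{clm:bias}
On the oracle $t\mapsto F_x(a+bt)$, we have $\E\Pi=\frac13+O(1/K)$ if $x_i=1$, and $\E\Pi=O(1/K)$ if $x_i=-1$. The implied constants are absolute.
\end{claim}
\begin{proof}
Put $y=a+b\tau$, $y'=y+br$, $\theta=\theta_x(y)$ and $\theta'=\theta_x(y')$. Each of the following events depends only on $(\tau,r)$ and fails with probability $O(1/K)$.
\begin{enumerate}
\item The function $\theta_x$ is constant on $[y,y+4K^{3n+1}]$ and on $[y',y'+4K^{3n+1}]$. This uses the randomness of $\tau$, and the fact that these intervals have length $4r_n/K$.
\item For all $l<i$ we have $\lfloor y/r_l\rfloor=\lfloor y'/r_l\rfloor$. This uses the randomness of $\tau$, the bound $br\le2r_{i-1}/K$, and the fact that $r_{i-1}$ divides each such $r_l$.
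\item We have $\lfloor y/r_i\rfloor\not\equiv\lfloor y'/r_i\rfloor\pmod K$. Here we use that $y'-y$ is uniform on an interval of length at least $Kr_i$.
\end{enumerate}
Fix $(\tau,r)$ for which all three hold. The terms $l<i$ cancel in $\theta'-\theta$, and the terms $l>i$ contribute at most $2K^{-3i-2}$. Thus
\[
|\theta'-\theta|\le2K^{-3i-2}\ \text{ if }x_i=1,\qquad\tfrac12K^{-3i}\le|\theta'-\theta|\le1/K\ \text{ if }x_i=-1.
\]

For fixed $d$, the phases $(y+bv)\theta$ and $(y'+bv')\theta'$ are independent and uniform on intervals of length at least $K$. Averaging over $v$ and $v'$ therefore turns $\Pi$ into
\[
\tri(bd\theta)\,\tri(bd\theta')+O(1/K).
\]
Let $\lambda=(\theta'-\theta)/\theta$ and $\alpha=bd\theta$. Then $\alpha$ is uniform on $[0,A]$, where $A=b\theta K^{3i+1}$. On a unit interval of $\alpha$, the quantity $\lambda\alpha$ varies by at most $1/K$. Splitting $[0,A]$ into unit intervals and a remainder gives
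\[
\E_\alpha\tri(\alpha)\,\tri(\alpha+\lambda\alpha)=\E_\alpha\cor(\lambda\alpha)+O(1/K).
\]
If $x_i=1$, then $|\lambda|A\le4/K$, and this is $\frac13+O(1/K)$. If $x_i=-1$, then $|\lambda|A\ge K/2$, and it is $O(1/K)$ because $\cor$ has mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
By Claim~\ref{clm:bias}, up to $O(1/K)$ the success probability is $\frac23\cdot\frac67=\frac47$ when $x_i=1$, and $1-\frac12\cdot\frac67=\frac47$ when $x_i=-1$. Each query lies in $[0,2W]$ and has density at most $1/W$.

To obtain step functions, set $G_x(y)=F_x(\lfloor y\rfloor/K)$, multiply all query times by $K$, and put $w=2KW$. Then $G_x(a+bKt)=F_x(a/K+bt)$ unless $F_x$ jumps within $1/K$ of $a/K+bt$. Since $F_x$ has $O(1)$ jumps in each unit interval, this happens with probability $O(1/K)$ for each query. As $\frac47>0.57$, a large enough $K$ proves the lemma.
\end{proof}

\subsection{Composition}

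\begin{definition}
An \emph{$(n,w,q,\nu)$-scheme}, where $w$ is a positive integer, consists of step functions $G_x\colon\R\to\bits$ for $x\in\bits^n$ and a non-adaptive $q$-query decoder with an oracle $Y\colon[0,w]\to\bits$. Given $i$, the decoder must output $x_i$ with probability at least $0.55$ whenever, for some $a\in\R$ and $b\in[1,2]$, we have $Y(t)=G_x(a+bt)$ outside a set of measure $\nu w$.
\end{definition}

By the density bound, Lemma~\ref{lem:base} gives an $(n,2^{O(n)},4,1/400)$-scheme.

\begin{lemma}\label{lem:compose}
There is an absolute constant $T$ such that any $(n',w',q',\nu')$-scheme yields, for every $n$, an $(nn',\,2^{O(n)}w',\,Tq',\,10^{-4}\nu')$-scheme.
\end{lemma}
\begin{proof}
Let $G'$ be the given scheme, and let $G$ and $w$ come from Lemma~\ref{lem:base}. By taking the majority of $O(1)$ runs, reduce the error of the decoder for $G'$ to $10^{-3}$. Put $B=10^4w'$ and $w''=Bw+w'\le2Bw$.

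View a message as columns $x^1,\dots,x^{n'}\in\bits^n$. For $z\in\Z$, let $v(z)=(G_{x^j}(z))_{j\in[n']}$. On the block $[Bz,B(z+1))$, the new codeword equals $G'_{v(z)}$. To recover $x^j_i$ from $Y\colon[0,w'']\to\bits$, run the decoder of Lemma~\ref{lem:base} on $i$. Answer its query $t$ by running the amplified decoder for $G'$ on $j$, with oracle $t'\mapsto Y(Bt+t')$. All queries can be chosen in advance.

Call $t\in[0,w]$ \emph{good} if the interval $a+bBt+[0,bw']$ lies in one block, and $Y$ is corrupted on measure at most $\nu'w'$ within $[Bt,Bt+w']$. For good $t$, that block has index $\lfloor a/B+bt\rfloor$. So the answer is $G_{x^j}(a/B+bt)$, except with probability $10^{-3}$.

The first condition fails for at most a $4\cdot10^{-4}$ fraction of $t$. The average corrupted measure in a window is at most $10^{-4}\nu'w''\cdot w'/(Bw)\le2\cdot10^{-4}\nu'w'$, so the second fails for at most a $2\cdot10^{-4}$ fraction. By the density bound, some answer is wrong with probability at most $4(2\cdot6\cdot10^{-4}+10^{-3})<0.02$.
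\end{proof}

\thmCode*

\begin{proof}
Start from the $4$-query scheme with message length $\lceil n^{1/k}\rceil$, and apply Lemma~\ref{lem:compose} $k-1$ times with the same length. This gives an $(n,w,4T^{k-1},\nu)$-scheme with $w=2^{O(kn^{1/k})}$ and $\nu=10^{-4(k-1)}/400$. For a large constant $c$, put
\[
R=\lceil cw^2/\nu^3\rceil,\qquad m=4wR,\qquad C(x)_z=G_x(z/R)\quad(z\in[m]).
\]
Given a received word $y$, run the scheme's decoder on $Y(t)=y_{\lceil Rt\rceil}$, for $0<t\le w$. This uses only the first $m/4$ bits of $y$.

By Kolmogorov's maximal inequality, with probability at least $1-m^{-1/3}\ge0.99$ we have $|S_j-bj|\le m^{2/3}$ for all $j\le m/2$. Assume this. Since $b\le4/3$, the first $m/4$ output bits then come from the codeword and not from the padding. Moreover, with $a=be/R$,
\[
\big|S_{e+\lceil Rt\rceil}/R-(a+bt)\big|\le2m^{2/3}/R.
\]
So before any flips, $Y(t)=G_x(a+bt)$ unless $a+bt$ is within $2m^{2/3}/R$ of an integer. This excludes a fraction $O((w^2/R)^{1/3})\le\nu/2$ of $[0,w]$. Flipping $\nu m/8$ bits changes $Y$ on a set of measure at most $\nu w/2$. With $\nu_k=\nu/8$, the decoder therefore succeeds with probability at least $0.99\cdot0.55>0.54$.
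\end{proof}

\section{Lower Bounds for $q$-query Codes}\label{sec:lower}

\subsection{A concatenation lemma}

A \emph{ridge function} along a unit vector $v$ is a function $\R^2\to[-1,1]$ that is constant on lines parallel to $v$. Fix nonempty sets $U$ and $V$ of at most $q$ unit vectors each. Assume that every line with direction in $U$ makes an angle of at least $\alpha>0$ with every line with direction in $V$. Directions in the same set may be arbitrarily close, which is what will let us handle gaps of very different sizes.

A \emph{$U$-product} is a product of ridge functions along vectors in $U$, and likewise for $V$. Let $\mathcal A_r$ be the class of functions $1_{\mathcal K}\cdot(H_1+\dots+H_r)$, where $\mathcal K\subseteq[0,1]^2$ is convex and the $H_l$ are $U$-products. If $F\in\mathcal A_r$ and $h\in\R^2$, then $\Delta_hF\in\mathcal A_{r^2}$.

\begin{lemma}\label{lem:concat}
Let $s'=s+1+q(q+2)$. There are $c,C>0$, depending only on $q,\alpha,r,s$, such that every $F\in\mathcal A_r$ and every $V$-product $R$ satisfy
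\[
\|FR\|_{U^s}\le C\|F\|_{U^{s'}}^c.
\]
\end{lemma}

In the proof, $X\preceq Y$ means that $X\le CY^c$ for constants of this kind. All quantities below are bounded, and all difference parameters range over bounded sets. So by H\"older's inequality, if $X(h)\preceq Y(h)$ for all $h$, then $\int X\preceq\int Y^k$ for any fixed $k>0$.

\begin{claim}\label{clm:onedir}
For $F\in\mathcal A_r$ and $v\in V$, we have $\iint\Delta_{\tau v}F(z)\,dz\,d\tau\preceq\|F\|_{U^{q+2}}$.
\end{claim}
\begin{proof}
Rotate to coordinates $(y,\tau)$ in which $v=(0,1)$, and let $G(y)=\int F(y,\tau)\,d\tau$. The left side equals $\|G\|_2^2=\iint F(y,\tau)G(y)\,dy\,d\tau$.

Take a grid of squares of side $\zeta\le1$, tilted by $45^\circ$. The $O(\zeta^{-2})$ squares inside $\mathcal K$ cover all of $\mathcal K$ but area $O(\zeta)$. The indicator of one square times one $H_l$ is a product of at most $q+2$ functions $g(\tau-\mu y)$, with $|g|\le1$ and $|\mu|=O_\alpha(1)$. This product has bounded support. We may therefore cut each $g$ off to an interval of length $O_\alpha(1)$, and add redundant indicators to get exactly $q+2$ factors. Lemma~\ref{lem:vn} gives
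\[
\|G\|_2^2=O\big(\zeta+\zeta^{-2}\|G\|_{U^{q+2}}\big).
\]
Optimizing $\zeta$ yields $\|G\|_2^2\preceq\|G\|_{U^{q+2}}$.

Finally, apply \eqref{eq:gcs} with order $q+2$, $D=[-2,2]^2$ and $\varphi_\omega(y,\tau)=G(y)$. Its left side is $4^{q+2}\|G\|_{U^{q+2}}^{2^{q+2}}$. Hence $\|G\|_{U^{q+2}}\preceq\|F\|_{U^{q+2}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concat}]
We show by induction on $p\le q$, for all $r$ at once, that if $R$ is a product of $p$ ridge functions along vectors in $V$, then
\begin{equation}\label{eq:corr}
\Big|\int FR\Big|\preceq\|F\|_{U^{1+p(q+2)}}.
\end{equation}
For $p=0$ this is the definition of $U^1$. Otherwise write $R=gR'$, with $g$ a ridge function along $v$, and put $k=1+(p-1)(q+2)$. Cauchy--Schwarz over the lines parallel to $v$, followed by the induction hypothesis, gives
\[
\Big|\int FR\Big|^2\le2\iint\Delta_{\tau v}F\,\Delta_{\tau v}R'\,dz\,d\tau\preceq\int\|\Delta_{\tau v}F\|_{U^k}^{2^k}\,d\tau.
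\]
Differences commute. So by Claim~\ref{clm:onedir}, with $h$ ranging over $(\R^2)^k$, the right side equals
\[
\int\Big(\iint\Delta_{\tau v}\Delta_hF\,dz\,d\tau\Big)dh\preceq\int\|\Delta_hF\|_{U^{q+2}}^{2^{q+2}}\,dh=\|F\|_{U^{k+q+2}}^{2^{k+q+2}}.
\]
This proves \eqref{eq:corr}. For the lemma, write $\|FR\|_{U^s}^{2^s}=\iint\Delta_hF\,\Delta_hR\,dz\,dh$ with $h\in(\R^2)^s$. Apply \eqref{eq:corr} with $p=q$ for each $h$, and integrate.
\end{proof}

\subsection{Short labels for query patterns}

Fix probes $P_1,\dots,P_n$ and let $L=\log(2Mn)$. A \emph{pattern} $t=(t_j)_{j\in S}$ is the restriction of the time vector of one of these probes to a nonempty set $S\subseteq[q]$ of consecutive indices. There are at most $q^2n$ patterns. Write $|t|=|S|$ and
\[
H_t^f(a,b)=\prod_{j\in S}f_j(a+bt_j).
\]

\paragraph{Splitting a pattern.} Cut $t$ at a largest gap and set aside the part with fewer points. Repeat with the other part until one point is left, breaking all ties by a fixed rule. The last point is the \emph{centre} $t_*=t_{j_*}$. Let $t^1,\dots,t^r$ be the parts set aside, and let $g_1\ge\dots\ge g_r\ge1$ be the gaps at which they were cut. Then:
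\begin{itemize}
\item $t^l$ is a pattern with $|t^l|\le|t|/2$, and its own gaps are at most $g_l$;
\item every point of $t^l$ is within $qg_l$ of $t_*$;
\item every point of $t^l$ is at least $g_l$ away from every point of $t$ outside $t^l$.
\end{itemize}
Let $\rho_l$ be the power of two in $(g_l/2,g_l]$, and set $\rho_1=1$ if $|t|=1$. An interval $Q$ is \emph{admissible} for $t$ if $|Q|\le9qM$ and $Q$ is a union of dyadic intervals of length $\rho_1$. We put
\[
\Omega(Q,t)=\{(a,b):a+bt_*\in Q,\ 1\le b\le2\}.
\]

\begin{lemma}\label{lem:labels}
For all integers $h\ge0$ and $s\ge2$ and all $\gamma>0$, the following hold. The implied constants depend only on $q,h,s,\gamma$.
\begin{description}
\item[A$(h)$.] There are a set $\mathcal L$ with $\log|\mathcal L|=O(L^{2h})$, a step function $\lab_f\colon\R\to\mathcal L$ for each $f\in\FF$, and a function $\Phi_t\colon\mathcal L\times\R^2\to\bits$ for each pattern with $|t|<2^{h+1}$, with these properties. The function
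\[
\widetilde H^f_t(a,b):=\Phi_t\big(\lab_f(a+bt_*),a,b\big)
\]
is constant on the cells cut out by the lines $a+bt_j\in\Z$, and $\|H_t^f-\widetilde H_t^f\|_{s,\Omega(Q,t)}\le\gamma$ for every $Q$ admissible for $t$.
\item[B$(h)$.] For every interval $Q$ there is a partition of $\FF$ into $2^{O(L^{2h+1})}$ classes such that $\|H_t^f-H_t^{f'}\|_{s,\Omega(Q,t)}\le\gamma$ whenever $f$ and $f'$ are in the same class, $|t|<2^{h+1}$, and $Q$ is admissible for $t$.
\end{description}
\end{lemma}

The point is that neither the labels nor the partitions depend on $t$. Statement A$(0)$ holds with $\lab_f(u)=(f_1(u),\dots,f_q(u))$ and $\widetilde H=H$. The next two claims complete the induction. In both, each statement is understood to hold for all $s$ and $\gamma$.

\begin{claim}
\textup{A}$(h)$ implies \textup{B}$(h)$.
\end{claim}
\begin{proof}
Apply A$(h)$ with accuracy $\gamma/3$. Consider a pattern with $|t|<2^{h+1}$ for which $Q$ is admissible. Only $O(M)$ of the lines $a+bt_j\in\Z$ meet $\Omega(Q,t)$. Take $\eta$ and the $M^{O(1)}$ tests that Lemma~\ref{lem:tests} provides for accuracy $\gamma/3$, and transport the tests affinely to $\Omega(Q,t)$. For each test $\psi$, substituting $u=a+bt_*$ gives
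\[
\E_{\Omega(Q,t)}\widetilde H_t^f\psi=\E_{u\in Q}\Psi_{t,\psi}(u,\lab_f(u)),\qquad
\Psi_{t,\psi}(u,\ell):=\int_1^2\Phi_t(\ell,u-bt_*,b)\,\psi(u-bt_*,b)\,db.
\]
There are $2^{O(L)}$ pairs $(t,\psi)$, and $|\Psi_{t,\psi}|\le1$.

Call a sequence of points of $Q$ \emph{good for $f$} if averaging over it estimates all these expectations to within $\eta/2$. By Hoeffding's inequality, a sequence of $O(L)$ independent uniform points is good for a given $f$ with probability at least $1/2$. Since $|\FF|=2^{2qM}$, there is a fixed list of $2qM+1$ sequences that contains a good one for every $f$.

Classify $f$ by its first good sequence and by its labels at the points of that sequence. This takes $O(L)+O(L\cdot L^{2h})$ bits. If $f$ and $f'$ are in the same class, then $\widetilde H_t^f-\widetilde H_t^{f'}$ has correlation at most $\eta$ with every test. Its norm is therefore at most $\gamma/3$, and the triangle inequality finishes the proof.
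\end{proof}

\begin{claim}
For $h\ge1$, \textup{B}$(h-1)$ implies \textup{A}$(h)$.
\end{claim}
\begin{proof}
For each dyadic interval $D$ with $|D|\le M$, let $D^+$ be $D$ extended by $4q|D|$ on each side. Apply B$(h-1)$ to $D^+$, with the order $s'$ from Lemma~\ref{lem:concat} and an accuracy $\gamma'$ to be chosen. Fix a representative of each class, and let $f^D$ be the representative of the class of $f$.

The label $\lab_f(u)$ records $f_1(u),\dots,f_q(u)$, together with the class of $f$ for each of the $1+\log M$ such intervals $D$ that contain $u$. This takes $O(L\cdot L^{2h-1})$ bits.

Let $|t|<2^{h+1}$, so that every $|t^l|<2^h$. Write $u=a+bt_*$, and let $D_l(u)$ be the dyadic interval of length $\rho_l$ containing $u$. Put
\[
H_l=H_{t^l}^f,\qquad\widetilde H_l(a,b)=H_{t^l}^{f^{D_l(u)}}(a,b),\qquad\widetilde H_t^f=f_{j_*}(u)\prod_{l=1}^r\widetilde H_l.
\]
Then $\widetilde H_t^f(a,b)$ is determined by $t$, $a$, $b$ and $\lab_f(u)$, and it is constant on the required cells. We replace the parts in order of decreasing scale:
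\[
H_t^f-\widetilde H_t^f=\sum_{l=1}^rE_l,\qquad E_l=(H_l-\widetilde H_l)\cdot f_{j_*}(u)\prod_{k<l}\widetilde H_k\prod_{k>l}H_k.
\]

Fix $l$ and a dyadic interval $D$ of length $\rho_l$. The interval $D^+$ is admissible for $t^l$. The centres of $t$ and $t^l$ are less than $2q\rho_l$ apart, so
\[
\Omega(D,t)\subseteq\Omega^+:=\Omega(D^+,t^l),
\]
and the ratio of the areas is $8q+1$. For $k\le l$ we have $\rho_k\ge\rho_l$, so $D_k(u)$ is the same for all $u\in D$. Consequently
\[
E_l\,1_{\Omega(D,t)}=FR,\qquad F=\big(H^f_{t^l}-H^{f^D}_{t^l}\big)1_{\Omega^+},
\]
where $R$ is a product of $1$-bounded functions of $a+bt_j$ over the points $t_j$ of $t$ outside $t^l$. The cutoff $1_D(u)$ is included in the factor for $t_*$.

Map $\Omega^+$ onto the unit square by $y=(a+bt^l_*-\min D^+)/|D^+|$ and $\tau=b-1$. Then $a+bt_j$ becomes a function of $y+\lambda_j\tau$, where $\lambda_j=(t_j-t^l_*)/|D^+|$. For $t_j$ inside $t^l$ and $t_k$ outside it, we have $|\lambda_j|\le1$ and $d:=|\lambda_j-\lambda_k|\ge1/(8q+1)$. The sine of the angle between the two directions is
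\[
\frac{d}{\sqrt{(1+\lambda_j^2)(1+\lambda_k^2)}}\ge\frac{d}{\sqrt2\,(2+d)}\ge\frac1{30q}.
\]
Thus Lemma~\ref{lem:concat} applies, with $F\in\mathcal A_2$. By B$(h-1)$ we have $\|F\|_{s',\Omega^+}\le\gamma'$. Hence $\|E_l\|_{s,\Omega(D,t)}\le C(\gamma')^c$, for constants $c,C$ depending only on $q$ and $s$.

If $Q$ is admissible for $t$, then the strips $\Omega(D,t)$ with $D\subseteq Q$ and $|D|=\rho_l$ tile $\Omega(Q,t)$. Lemma~\ref{lem:strips} gives $\|E_l\|_{s,\Omega(Q,t)}\le\gamma/q$ once $\gamma'$ is small enough in terms of $q,s,\gamma$. Summing over $l$ proves the claim.
\end{proof}

\subsection{Proof of the lower bound}

\thmLower*

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to bound the number $n$ of probes in a list with $\Rad\ge\kappa$. Let $h=\lfloor\log q\rfloor$, so that $q<2^{h+1}$. Apply A$(h)$ with $s=2$ and a small $\gamma$, and let $Q=[0,4M)$.

For each probe $P_i=(t,I,J)$, the interval $Q$ is admissible for $t$. The rectangle $I\times J$ lies in $\Omega(Q,t)$ and takes up at least a $\kappa^2/4$ fraction of it. For any parallelogram $\mathcal K\subseteq[0,1]^2$, Plancherel's theorem and H\"older's inequality give
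\[
\Big|\int_{\mathcal K}F\Big|\le\|\widehat F\|_4\,\|\widehat{1_{\mathcal K}}\|_{4/3}=O(\|F\|_{U^2}).
\]
After mapping $\Omega(Q,t)$ onto the unit square, we conclude that
\[
\Lambda_{P_i}(f)=\E_{I\times J}\widetilde H_t^f+O(\gamma/\kappa^2)=\E_{u\in Q}\Psi_i(u,\lab_f(u))+O(\gamma/\kappa^2),
\]
where
\[
\Psi_i(u,\ell)=\frac{4M}{|I|}\E_{b\in J}1_I(u-bt_*)\,\Phi_t(\ell,u-bt_*,b),\qquad|\Psi_i|\le4/\kappa.
\]
The label $\lab_f(u)$ is the same for every $i$. Moving the maximum inside the average over $u$ and using \eqref{eq:max}, we get
\[
\kappa\le\Rad\le O(\gamma/\kappa^2)+\E_{u\in Q}\E_\sigma\max_{\ell\in\mathcal L}\Big|\frac1n\sum_i\sigma_i\Psi_i(u,\ell)\Big|
\le O(\gamma/\kappa^2)+O_{q,\kappa,\gamma}\Big(\sqrt{L^{2h}/n}\Big).
\]
Take $\gamma$ to be a small multiple of $\kappa^3$. Then $n=O(\log^{2h}(2Mn))$, and hence $n=O(\log^{2h}M)$. Since $M<8m$, the theorem follows.
\end{proof}

\begin{thebibliography}{BCG+21}
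\small
\bibitem[Alt20]{Alt20} D.~Altman. On Szemer\'edi's theorem with differences from a random set. \emph{Acta Arithmetica}, 2020. arXiv:1905.05045.
\bibitem[BB21]{BB21} A.~R. Block and J.~Blocki. Private and resource-bounded locally decodable codes for insertions and deletions. \emph{ISIT}, 2021.
\bibitem[BBC+23]{BBC23} A.~R. Block, J.~Blocki, K.~Cheng, E.~Grigorescu, X.~Li, Y.~Zheng, and M.~Zhu. On relaxed locally decodable codes for Hamming and insertion-deletion errors. \emph{CCC}, 2023.
\bibitem[BBG+20]{BBG20} A.~R. Block, J.~Blocki, E.~Grigorescu, S.~Kulkarni, and M.~Zhu. Locally decodable/correctable codes for insertions and deletions. \emph{FSTTCS}, 2020.
\bibitem[BCG+21]{BCG21} J.~Blocki, K.~Cheng, E.~Grigorescu, X.~Li, Y.~Zheng, and M.~Zhu. Exponential lower bounds for locally decodable and correctable codes for insertions and deletions. \emph{FOCS}, 2021. arXiv:2111.01060.
\bibitem[BDG19]{BDG19} J.~Bri\"et, Z.~Dvir, and S.~Gopi. Outlaw distributions and locally decodable codes. \emph{Theory of Computing}, 2019.
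\bibitem[BG17]{BG17} A.~Bhattacharyya and S.~Gopi. Lower bounds for constant query affine-invariant LCCs and LTCs. \emph{ACM Transactions on Computation Theory}, 2017. arXiv:1511.07558.
\bibitem[BG22]{BrG22} J.~Bri\"et and B.~Green. Multiple correlation sequences not approximable by nilsequences. \emph{Ergodic Theory and Dynamical Systems}, 2022. arXiv:2010.14960.
\bibitem[BZ25]{BZ25} J.~Blocki and J.~Zhang. Amortized locally decodable codes for insertions and deletions. \emph{ITC}, 2025.
\bibitem[CGS11]{CGS11} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem[CLZ20]{CLZ20} K.~Cheng, X.~Li, and Y.~Zheng. Locally decodable codes with randomized encoding. arXiv:2001.03692, 2020.
\bibitem[Efr12]{Efr12} K.~Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM Journal on Computing}, 2012.
\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
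\bibitem[GTZ12]{GTZ12} B.~Green, T.~Tao, and T.~Ziegler. An inverse theorem for the Gowers $U^{s+1}[N]$-norm. \emph{Annals of Mathematics}, 2012. arXiv:1009.3998.
\bibitem[Gup24]{Gup24} M.~Gupta. Constant query local decoding against deletions is impossible. \emph{STOC}, 2024. arXiv:2311.08399.
\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.
\bibitem[OP15]{OP15} R.~Ostrovsky and A.~Paskin-Cherniavsky. Locally decodable codes for edit distance. \emph{ICITS}, 2015.
\bibitem[ST83]{ST83} D.~Sleator and R.~Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 1983.
\bibitem[Tao16]{Tao16} T.~Tao. Cancellation for the multilinear Hilbert transform. \emph{Collectanea Mathematica}, 2016.
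\bibitem[TV06]{TV06} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[TZ16]{TZ16} T.~Tao and T.~Ziegler. Concatenation theorems for anti-Gowers-uniform functions and Host--Kra characteristic factors. \emph{Discrete Analysis}, 2016. arXiv:1603.07815.
\bibitem[Yek08]{Yek08} S.~Yekhanin. Towards 3-query locally decodable codes of subexponential length. \emph{Journal of the ACM}, 2008.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

For a finitely supported real function $F$ on $\Z$ or $\Z^2$, write
\[
\Sigma_s(F)=\sum_{z,h_1,\dots,h_s}\ \prod_{\omega\in\{0,1\}^s}F(z+\omega\cdot h).
\]
We use two published results.

\paragraph{The inverse theorem \cite[Conjecture 1.2 and Theorem 1.3]{GTZ12}.} For $s\ge2$ and $\beta>0$, there are constants $c,C>0$ and a finite collection of $(s-1)$-step nilmanifolds $G/\Gamma$, each with a smooth Riemannian metric, such that the following holds for all $N$. If $F\colon[N]\to[-1,1]$ has $\Sigma_s(F)\ge\beta N^{s+1}$, then
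\[
\Big|\E_{j\in[N]}F(j)\,\Phi(g^jz)\Big|\ge c
\]
for some $G/\Gamma$ in the collection, some $g\in G$ and $z\in G/\Gamma$, and some $C$-Lipschitz $\Phi\colon G/\Gamma\to\mathbb C$ with $|\Phi|\le1$.

\paragraph{Counting nilsequences \cite[Appendix A]{Alt20}.} Fix $G/\Gamma$ with its metric, a Lipschitz bound $C$, and a radius $c'>0$. For $N\ge2$, the sequences $(\Phi(g^jz))_{j\in[N]}$ as above can be covered by $N^{O(1)}$ balls of radius $c'$ in the supremum norm.

\medskip
Together these give, for each $N\ge2$, a family of $N^{O_{s,\beta}(1)}$ sequences bounded by $1$ such that every $F$ as in the inverse theorem has correlation at least $c/2$ with one of them.

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Suppose that $\|F\|_{U^s}>\gamma$. Divide $[0,1]^2$ into an $N_1\times N_1$ grid, where $N_1=AN$ and $A$ is a large integer constant. Let $F_0$ equal $F$ on the grid squares whose interiors meet none of the $N$ lines, and $0$ elsewhere. Each line meets at most $2N_1$ interiors, so $F$ and $F_0$ differ on area at most $2/A$. It follows that $\|F-F_0\|_{U^s}^{2^s}=O_s(1/A)$. Thus $\|F_0\|_{U^s}\ge\gamma/2$ for large $A$.

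Let $F_1\colon\{0,\dots,N_1-1\}^2\to[-2,2]$ list the values of $F_0$. In the integral defining $\|F_0\|_{U^s}^{2^s}$, split $N_1z$ and each $N_1h_l$ into integer and fractional parts. For fixed fractional parts, the sum over the integer parts is a Gowers inner product of translates of $F_1$. The Gowers--Cauchy--Schwarz inequality on $\Z^2$ therefore gives
\[
\Sigma_s(F_1)\ge(\gamma/2)^{2^s}N_1^{2(s+1)}.
\]
The map $(z_1,z_2)\mapsto1+z_1+2N_1z_2$ embeds the grid in $[2N_1^2]$. A relation $z+z'=z''+z'''$ holds among grid points exactly when it holds among their images. So transporting $F_1$ gives a function $F_2$ on $[2N_1^2]$, zero off the image, with $\Sigma_s(F_2)=\Sigma_s(F_1)$.

Apply the two results above to $F_2/2$. Here $\beta$, and hence $c$, depends only on $s$ and $\gamma$, and not on $A$. Pull the resulting $N_1^{O(1)}$ sequences back to functions $\psi$ that are constant on grid squares. This family does not depend on $F$, and one of its members has $|\int F_0\psi|\ge2c$. Then $|\int F\psi|\ge2c-4/A>c$ for large $A$. The lemma follows with $\eta=c$.
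\end{proof}

\end{document}
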